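# On the Limits of Derivative-Based Receding Horizon Control: A Topological Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear receding horizon control (RHC) is implemented with local solvers, which return approximate stationary points of nonconvex planning problems. We determine exactly which smooth control-affine systems such solvers can globally stabilize, under fast replanning, when the cost may be designed. A stabilizable linearization at the origin is always necessary. Given this, first-order solvers succeed for some cost if and only if open-loop inputs steering to the origin can be chosen *continuously* in the initial state. In that case, after adding $n+1$ artificial states, a single cost removes all spurious stationary points at every horizon. For solvers that also test for negative curvature, continuity is not needed. For any running cost and any horizon, a suitable smooth terminal cost lets them stabilize every system that globally optimal RHC can stabilize, from every initial guess.

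## 1 Introduction

When each planning problem is solved globally, RHC can stabilize systems that admit no continuous stabilizing feedback [2, 3]. A derivative-based solver only certifies approximate stationarity, and it is not clear how much of this power survives.

Westenbroek, Simchowitz, Jordan and Sastry [1] proved a global stability guarantee for first-order solvers. They assume (1) strongly convex costs, (2) uniformly stabilizable Jacobian linearizations, (3) cheap inputs, (4) a matching condition, and (5) weak nonlinearity in the input. Their counterexamples show that a natural cost can trap the solver at every horizon, and they propose designing the cost to suit the geometry of the system. The question underlying this proposal is: *for which systems does a suitable cost exist?*

We answer it for first-order and second-order solvers. Apart from stabilizability of the linearization at the origin, both answers involve only open-loop steering.

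Theorem 1 says that first-order RHC can be made stabilizing exactly when steering inputs can be chosen continuously in the initial state. If they can, there is a cost with a unique stationary point and a Polyak–Łojasiewicz constant independent of the horizon. This covers systems with no smooth control Lyapunov function (CLF). It also shows that, once the cost may be designed, condition (2) of [1] suffices on its own. If they cannot, no choice of cost, horizon or artificial states helps.

Theorem 2 says that one crude curvature test removes the obstruction. Second-order RHC stabilizes exactly the same systems as globally optimal RHC. It needs no artificial states and no stabilizing initial guess, and the running cost and horizon may be prescribed. With a short horizon it can also be made nearly optimal over the infinite horizon.

These are existence theorems. The costs are generally nonconvex and are built offline from open-loop trajectories, and we do not claim that they are cheap to construct. One cost serves all initial states, but the solver tolerance, replanning interval and decay rate depend on a bound for the initial cost.

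**Further Background.** Guarantees for suboptimal RHC typically start from a feasible plan and terminal conditions [4, 6], or from a smooth CLF [5]. Guarantees for real-time iterations are local [7]. Global convergence of trajectory optimization is known when the linearized dynamics are surjective in the input and inputs are not penalized [8]. To our knowledge, no necessary and sufficient condition was known for either kind of solver. Topological obstructions to continuous feedback [15] do not apply directly, because a local solver jumps between stationary points.

Our proofs borrow several ideas:

- Turning a feedback into a cost is classical inverse optimality [9], and our cost-decrease argument follows [4, 5].
- Building feedback from continuous families of inputs goes back to Coron [10].
- Running an optimization flow alongside the plant appears in [16].
- Minima of smooth functions serve as CLFs in [11, 12], and we smooth them with the logarithmic transformation of stochastic control [13].
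- Confining unavoidable critical points to saddles is the idea of navigation functions [14].

## 2 Preliminaries

Let $X\subset\mathbb R^n$ be an open set containing the origin. We consider
$$\dot x=F(x,u)=f(x)+g(x)u,\qquad x\in X,\quad u\in\mathbb R^m .$$
Non-affine systems are treated in Section 3.3. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean, $L^2$ and $L^1$ norms. A function is *proper* if its sublevel sets are compact subsets of $X$.

**Assumption 1.** *The maps $f,g$ are $C^\infty$ and $f(0)=0$. For each compact $K\subset X$ and $T,c>0$, all solutions with $\|u\|\le c$ that meet $K$ at some time in $[0,T]$ exist on $[0,T]$ and remain in a common compact subset of $X$.*

The last condition holds on $\mathbb R^n$ if $f$ and $g$ grow at most linearly. By the energy estimate, it also holds for fully actuated mechanical systems with uniformly positive inertia and potential bounded below.

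A *plan* is a pair $(x_0,u)\in X\times L^2([0,T],\mathbb R^m)$. Its cost is
$$J(x_0,u)=\int_0^T\ell(x,u)\,dt+V(x(T)),\qquad \ell(x,u)=Q(x)+R(u).$$

**Assumption 2.** *The functions $Q,R,V$ are $C^\infty$, nonnegative and zero at the origin. Moreover $Q>0$ elsewhere, $\nabla^2Q(0)\succ0$, and $\alpha I\preceq\nabla^2R\preceq\beta I$ with $\alpha>0$. At least one of $Q,V$ is proper.*

Both assumptions are in force throughout. Neither $Q$ nor $V$ has to be convex.

### 2.1 Costates and (Approximate) Stationary Points

The costate of a plan solves $-\dot p=\nabla Q(x)+D_xF(x,u)^\top p$ with $p(T)=\nabla V(x(T))$. The functional $J$ is $C^1$. Its gradient in $x_0$ is $p(0)$, and its gradient in $u$ is
$$\nabla J(t)=\nabla R(u(t))+g(x(t))^\top p(t).$$
Define the smooth Hamiltonian
$$H(x,p)=\min_u\{\ell(x,u)+p\cdot F(x,u)\},$$
and let $\nu(x,p)$ be the minimizer, which is a Lipschitz function of $g(x)^\top p$. Strong convexity gives $|u-\nu(x,p)|\le|\nabla J(t)|/\alpha$. Hence, while $(x,p)$ stays in a compact set,
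$$\dot x=H_p(x,p)+O(|\nabla J(t)|),\qquad \dot p=-H_x(x,p)+O(|\nabla J(t)|). \tag{1}$$

Consider a set of plans with $x_0$ in a compact set and $\|u\|$ bounded. On such a set, Grönwall's inequality shows that $(x(\cdot),p(\cdot))$ is Lipschitz in the supremum norm as a function of $(x_0,u)\in\mathbb R^n\times L^1$. Consequently $J$ and $\nabla J$ are Lipschitz there in $(x_0,u)\in\mathbb R^n\times L^2$.

Every sublevel set $\{J\le c\}$ is such a set, since properness forces its trajectories to meet a fixed compact set. Each of these trajectories has a time at which $Q(x)\le J/T$, so Grönwall's inequality also gives
$$\sup_t|x(t)|^2+\sup_t|p(t)|^2+\|u\|^2\le CJ\qquad\text{on }\{J\le c\}. \tag{2}$$
Here and below, $C$ denotes a constant that may change from line to line.

**Definition 1.** *A plan passes the **first-order test** with tolerance $\epsilon$ if $\|\nabla J\|\le\epsilon J^{1/2}$. It passes the **second-order test** if, in addition, its second variation satisfies $D^2J[v,v]\ge-\|v\|^2$ for all bounded $v$.*

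### 2.2 First- and Second-Order Receding Horizon Control

Let $\delta\le T$ be the replanning interval. The *warm start* $\bar u$ of a plan is obtained by shifting $u$ by $\delta$ and appending the constant input $\nu(x(T),p(T))$. At an exact stationary point this holds the last input. When $V=0$ it appends zero, as in [1].

**Definition 2.** *A **first-order (second-order) execution** is a sequence of plans $(x_j,u_j)$ that pass the first-order (second-order) test, where $x_{j+1}$ is the state at time $\delta$ of the $j$-th plan and*
$$J(x_{j+1},u_{j+1})\le J(x_{j+1},\bar u_j).$$
*An execution is **globally optimal** if each $u_j$ minimizes $J(x_j,\cdot)$.*

Descent and the first-order test are the requirements on the planner in [1, Assumption 7]. Global minimizers exist by weak compactness and pass both tests, so every finite execution can be continued. We write $J_j=J(x_j,u_j)$.

**Definition 3.** *First-order, second-order or globally optimal RHC is **stabilizing** if for every $c>0$ there are $\epsilon,\delta_0,\lambda>0$ and $M\ge1$ such that every execution of that type with $\delta\le\delta_0$ and $J_0\le c$ satisfies $J_j\le Me^{-\lambda j\delta}J_0$.*

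Since $c$ is arbitrary, this covers all initial states and all initial guesses. By (2), the state then decays exponentially. The tolerance is fixed before $\delta$, so replanning faster must not destroy stability. The necessity part of Theorem 1 uses this requirement.

**Lemma 1.** *On $\{J\le c\}$, for $\delta\le\min\{1,T\}$:*

1. $J^{1/2}\le C(|x(T)|+\|\nabla J\|)$;
2. $|H(x(T),p(T))-H(x_0,p(0))|\le C\|\nabla J\|$;
3. $J(x(\delta),\bar u)=J-\int_0^\delta\ell\,dt+\delta H(x(T),p(T))+O(\delta^2|x(T)|^2)$;
4. $\int_0^\delta Q(x)\,dt=\delta Q(x_0)+O(\delta^{3/2}J)$.

All lemmas are proved in the Appendix.

## 3 Necessary and Sufficient Conditions for First-Order RHC

### 3.1 Continuous Steering and the Main Result

We use three conditions on the system.

- **(L)** The pair $(Df(0),g(0))$ is stabilizable.
- **(S)** Every state can be steered into every neighborhood of the origin.
- **(CS)** For each compact $K\ni0$ and each neighborhood $N$ of the origin, there are $S>0$ and a continuous map $K\ni\xi\mapsto u_\xi\in L^2([0,S],\mathbb R^m)$, vanishing at $\xi=0$, such that $u_\xi$ steers $\xi$ into $N$ at time $S$.

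The designer may add $k$ *artificial states*, that is, integrators $\dot w=u_w\in\mathbb R^k$ simulated by the controller. The costs may then depend on $z=(x,w)$ and on both inputs, and all of $z$ must be stabilized. We keep the notation $f,g,u$ for the augmented system.

**Theorem 1.** *The following are equivalent.*

*(a) First-order RHC is stabilizing for some number of artificial states, some horizon and some costs.*

*(b) Conditions (L) and (CS) hold.*

*(c) With $n+1$ artificial states and $R(u)=\frac12|u|^2$, there are costs $Q,V$ with the following properties. For every $T>0$, first-order RHC is stabilizing and each planning problem has exactly one stationary point. For every $c>0$ there are $C,\lambda>0$, independent of $T$, such that every plan with $J\le c$ satisfies*
$$J(z_0,u)-\min J(z_0,\cdot)\le C\|\nabla J\|^2,\qquad |z(t)|^2\le C\big(e^{-\lambda t}|z_0|^2+\|\nabla J\|^2\big). \tag{3}$$

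The second bound in (3) is the conclusion of [1, Theorem 1], on each sublevel set. The first excludes the spurious local minima that can occur in [1].

### 3.2 Proof of Theorem 1

Clearly (c) implies (a).

**(a) implies (b).** Conditions (L), (S) and (CS) pass from an augmented system to the original one by projection. We may therefore rename the augmented system as the system. The next lemma gives (L).

**Lemma 2.** *If globally optimal RHC is stabilizing, then (L) and (S) hold.*

For (CS), we replace the discontinuous planner by a fast gradient flow. Let $p_0(y,U)$ be the initial costate of the plan $(y,U)$, and consider the locally Lipschitz equation on $X\times L^2$
$$\dot y=F\big(y,\nu(y,p_0(y,U))\big),\qquad \dot U=-\kappa\nabla J(y,U). \tag{4}$$
Write $\mathcal J(t)=J(y(t),U(t))$. A solution of (4) is not an execution, since it passes through plans that are far from stationary. The key step is to show that some execution nevertheless follows it closely, which yields the following bound.

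**Lemma 3.** *Suppose first-order RHC is stabilizing, with constants $M,\lambda$ at level $c$. Given $a\in(0,1)$ and $c_1,\tau>0$, there is $\kappa$ with the following property. If a solution of (4) satisfies $a\le\mathcal J\le c_1$ on an interval $[t_0,t_1]$ of length at most $\tau$, and $\mathcal J(t_0)+a\le c$, then*
$$\mathcal J(t_1)\le Me^{-\lambda(t_1-t_0)}(\mathcal J(t_0)+a)+a .$$

Fix a compact $K\ni 0$. Put $c=\max_{\xi\in K}J(\xi,0)+2$ and $c_1=Mc+2$. Given $a\in(0,1)$, choose $\tau$ with $Mce^{-\lambda\tau}\le a$, take $\kappa$ from Lemma 3, and start (4) at $(\xi,0)$ with $\xi\in K$.

Suppose $t\le\tau$, $\mathcal J\le c_1$ on $[0,t]$, and $\mathcal J(t)>a$. Apply the lemma from the last earlier time at which $\mathcal J=a$, or from time $0$ if there is none. This gives
$$\mathcal J(t)\le\max\{Mce^{-\lambda t},\,2Ma\}+a<c_1 .$$
The solution therefore stays in the closed set $\{J\le c_1\}$, on which its speed is bounded, and so it exists on $[0,\tau]$. Moreover $\mathcal J(\tau)\le(2M+1)a$. By (2), $y(\tau)\in N$ when $a$ is small. The input applied in (4) depends continuously on $\xi$ and vanishes for $\xi=0$. This proves (CS).

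**(b) implies (c).** The artificial states will store a sample of the state and a clock.

**Lemma 4.** *Under (L) and (CS), the system with $n+1$ artificial states has a smooth feedback $\mathsf k$, with $\mathsf k(0)=0$, that makes the origin globally asymptotically stable with Hurwitz linearization.*

By the converse Lyapunov theorem [18], this closed loop has a smooth, proper, positive definite function whose derivative is negative off the origin. Add a large multiple of it to a cut-off quadratic Lyapunov function of the linearization. The sum $W$ has the same properties, and both $W$ and $-\dot W$ are comparable to $|z|^2$ near the origin.

The ratio $(|z|^2+\frac12|\mathsf k|^2)/(-\dot W)$ is thus bounded on each punctured sublevel set of $W$. Choose a smooth $\rho$ with $\rho(0)=0$ and $\rho'\ge1$ such that $\rho'(W)$ dominates this ratio. Define
$$V=\rho(W),\qquad Q=\tfrac12|g^\top\nabla V|^2-\nabla V\cdot f=\max_u\{-\nabla V\cdot F(z,u)-\tfrac12|u|^2\}.$$
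Taking $u=\mathsf k(z)$ shows that $Q\ge|z|^2$, so Assumption 2 holds. Also $H(z,\nabla V)=0$.

Put $\nu_0=-g^\top\nabla V$. Along any plan, $v=u-\nu_0(z)$ satisfies $\ell+\dot V=\frac12|v|^2$. Hence
$$J=V(z_0)+\tfrac12\|v\|^2,\qquad V(z(t))\le J. \tag{5}$$
The unique minimizer is given by $v=0$. Plans with $J\le c$ remain in the compact set $\{V\le c\}$, whatever the horizon.

Now differentiate (5) at $s=0$ along the plans generated by $u=\nu_0(z)+(1+s)v$. We obtain
$$\|v\|^2=\langle\nabla J,\;v+D\nu_0(z)\zeta\rangle,\qquad \dot\zeta=(A_0+\Delta(t))\zeta+g(z)v,\quad\zeta(0)=0,$$
where $A_0=D(f+g\nu_0)(0)$ and $|\Delta|\le C(|z|+|v|)$. The matrix $A_0$ is Hurwitz, because $\dot V\le-|z|^2$ when $v=0$.

Since $\int|z|^2\le c$ and $\|v\|^2\le2c$, we have $\int_s^t|\Delta|\le C\sqrt{t-s}$. By Grönwall's inequality, the transition matrix of $A_0+\Delta$ decays exponentially, with constants independent of $T$. Thus $\|\zeta\|\le C\|v\|$, and therefore
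$$\|v\|\le C\|\nabla J\|.$$
This gives uniqueness of the stationary point and the first bound in (3). Integrating $\dot V\le-\lambda V+\frac12|v|^2$ gives the second.

Finally fix $T$. For small $\epsilon$, the first-order test and (3) imply $J\le2V(z_0)\le CQ(z_0)$. Parts 3 and 4 of Lemma 1 then give $J_{j+1}\le(1-\delta/C+C\delta^{3/2})J_j$, which is the required decay for small $\delta_0$. ∎

### 3.3 Connection to Stabilizable Jacobian Linearizations

In this subsection $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is smooth and globally Lipschitz with $F(0,0)=0$, and need not be affine in $u$. Its *integrator extension* $\dot x=F(x,u)$, $\dot u=v$ is control-affine and satisfies Assumption 1. Planning for the extension amounts to penalizing the input rate.

**Lemma 5.** *If $F$ has a stabilizable linearization at the origin and satisfies (CS) with $L^1$ in place of $L^2$, then its integrator extension satisfies (L) and (CS).*

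Condition (2) of [1] asks for $\gamma>0$ such that the linearization $\dot\zeta=A(t)\zeta+B(t)v$ along every trajectory, of every length $S$, satisfies
$$\min_v\int_0^S(|\zeta|^2+|v|^2)\,dt+|\zeta(S)|^2\le\gamma|\zeta(0)|^2. \tag{6}$$

**Corollary 1.** *Under (6) alone, Theorem 1(c) holds for the integrator extension. If $F$ is control-affine, it also holds for the system itself.*

*Proof.* We integrate linearized corrections along a path of initial states, as in [17]. Applying (6) to tails of trajectories shows that the Riccati matrix satisfies $0\preceq\Pi(t)\preceq\gamma I$. Along the minimizer, $\frac{d}{dt}\zeta^\top\Pi\zeta\le-\zeta^\top\Pi\zeta/\gamma$, so
$$|\zeta(S)|^2\le\gamma e^{-S/\gamma}|\zeta(0)|^2.$$
Along the zero trajectory this yields (L).

For $u\in L^\infty([0,S])$, let $v(s,\xi,u)=-B^\top\Pi\zeta$ be the minimizer with $\zeta(0)=\xi$, along the trajectory from $s\xi$ under $u$. As a map into $L^\infty$ it is locally Lipschitz and bounded by $C_S|\xi|$. Solve $du/ds=v(s,\xi,u)$ for $s\in[0,1]$, starting from $u=0$, and call the final value $u_\xi$.

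The map $\xi\mapsto u_\xi$ is continuous and vanishes at $0$. The endpoint of the nonlinear trajectory is $0$ at $s=0$, and its derivative in $s$ is $\zeta(S)$. Thus $u_\xi$ steers $\xi$ to within $\sqrt\gamma e^{-S/(2\gamma)}|\xi|$ of the origin. Take $S$ large and apply Lemma 5 and Theorem 1. ∎

### 3.4 Counterexamples

Let $\varphi:\mathbb R\to[0,1]$ be smooth, zero exactly at $1$, and equal to one outside $[\frac12,2]$.

**A smooth CLF is not necessary.** Consider the globally Lipschitz system
$$\dot x_1=x_2\,\varphi(x_1^2+x_2^2),\qquad \dot x_2=u.$$
On the unit circle every closed-loop vector field is vertical. If it is continuous and nonzero there, its index is $0$, whereas global asymptotic stability requires index $1$. So no continuous static feedback stabilizes the system, and by Artstein's theorem [19] it has no smooth CLF.

Now regard $x_2$ as the input of the first equation. Applying $-2\operatorname{sign}\xi$ for time $|\xi|/2$, and then zero, steers $\xi$ to $0$. This family is continuous in $L^1$. By Lemma 5, Theorem 1(c) holds for the planar system.

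**Controllability is not sufficient.** On $\mathbb R^2$, let $e=(2,0)$ and
$$\dot x=(1-\varphi)(x-e)+\varphi u,\qquad \varphi=\varphi(|x-e|^2).$$
The system is fully actuated off the circle $|x-e|=1$, and on the circle it moves outward for every input. Hence (L) and (S) hold. A trajectory starting on the circle can never reach $e$, so (CS) would contract the circle inside $\mathbb R^2\setminus\{e\}$, which is impossible. First-order RHC is therefore not stabilizing for any cost.

The same conclusion holds for the torque-driven pendulum with its angle taken modulo $2\pi$, whose state space is diffeomorphic to a punctured plane.

## 4 Second-Order Stability Guarantees for Receding Horizon Control

### 4.1 A Curvature Test Replaces Global Optimization

Let $V_\infty(x)$ be the infimum of $\int_0^\infty\ell\,dt$ over trajectories from $x$ that converge to the origin.

**Theorem 2.** *The following are equivalent.*

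*(a) Globally optimal RHC is stabilizing for some number of artificial states, some horizon and some costs.*

*(b) Conditions (L) and (S) hold.*

*(c) For every running cost $Q+R$ and every $T_0>0$, there is a smooth proper terminal cost $V$ such that second-order RHC, without artificial states, is stabilizing for every $T\ge T_0$.*

*Suppose these hold, and fix a running cost, a compact set $K$ and a continuous function $\bar V>V_\infty$ on $K$. Then $T$ and $V$ in (c) can be chosen so that, for small $\epsilon$ and $\delta$, every second-order execution with $x_0\in K$ and $J_0\le J(x_0,0)$ has closed-loop cost $\int_0^\infty\ell\,dt\le\bar V(x_0)$.*

The condition $J_0\le J(x_0,0)$ holds for any descent method started from the zero input. If $V_\infty$ is continuous, $\bar V$ may exceed it by an arbitrarily small constant. The theorem applies to both systems of Section 3.4 for which first-order RHC fails.

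### 4.2 Proof of Theorem 2

Global minimizers pass the second-order test, so (c) implies (a). By Lemma 2, (a) implies (b). Assume (b). We first construct a nonsmooth terminal cost.

**Lemma 6.** *There are smooth, proper, nonnegative functions $V_0,V_1,\dots$ on $X$ such that, with $W=\min_iV_i$:*

1. *$V_0$ is positive definite and $H(x,\nabla V_0)\le-|x|^2$ near the origin;*
2. *$\inf V_i>0$ for $i\ge1$, and $\inf V_i\to\infty$;*
3. *if $x\neq0$ and $i$ is active at $x$, meaning $V_i(x)=W(x)$, then $H(x,\nabla V_i(x))<0$.*

*Given $K$ and $\bar V$ as in the theorem, we can also arrange $W<\bar V$ on $K$.*

In particular $W$ is continuous and proper, and only $V_0$ is active near the origin.

Take a locally finite smooth partition of unity $(\theta_l)$ with compact supports. Arrange that $\theta_0=1$ near the origin and that only $V_0$ is active on $\operatorname{supp}\theta_0$. Let $I_l$ be the finite set of indices active somewhere on $\operatorname{supp}\theta_l$. For $\eta_l\in(0,1]$ define
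$$V=\sum_l\theta_lW_l,\qquad W_l=-\eta_l\log\Big(\frac1{|I_l|}\sum_{i\in I_l}e^{-V_i/\eta_l}\Big). \tag{7}$$
On $\operatorname{supp}\theta_l$ we have $W\le W_l\le W+\eta_l\log|I_l|$. So $V$ is smooth and proper, and equals $V_0$ near the origin.

In general $V$ is not a CLF. However, the CLF inequality can fail only where the nearly active functions call for different inputs. At such points $V$ is sharply concave in a direction that the input controls, and the second-order test detects this.

**Lemma 7.** *For each compact $D\subset X\setminus\{0\}$ there are $\eta_D,\mu_D>0$ with the following property. Suppose $\eta_l\le\eta_D$ whenever $\operatorname{supp}\theta_l$ meets $D$. If a plan with $T\ge T_0$ has $x(T)\in D$, $\|\nabla J\|\le1$ and $D^2J[v,v]\ge-\|v\|^2$ for all bounded $v$, then*
$$H\big(x(T),\nabla V(x(T))\big)\le-\mu_D .$$

Cover the complement of a small neighborhood of the origin by a locally finite family of such sets $D$. Each $\operatorname{supp}\theta_l$ meets finitely many of them, so the $\eta_l$ can satisfy all the requirements at once.

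Fix $T\ge T_0$ and $c$, and let $\epsilon\le c^{-1/2}$. A plan with $J\le c$ ends in the compact set $\{V\le c\}$. If it passes the second-order test, Lemmas 6 and 7 give $H(x(T),p(T))\le-\mu|x(T)|^2$ for some $\mu=\mu(c)>0$. For small $\epsilon$, part 1 of Lemma 1 gives $J\le C|x(T)|^2$. Part 3 then yields $\lambda>0$ such that, for all small $\delta$,
$$J_{j+1}\le(1-\lambda\delta)J_j-\int_{j\delta}^{(j+1)\delta}\ell\,dt, \tag{8}$$
where the integral is along the closed loop. This proves (c).

For the last assertion, recall that $W<\bar V$ on $K$. Choose $T,\gamma>0$ so small that $\int_0^TQ\,dt+W(x(T))+\gamma\le\bar V(x_0)$ along the zero-input trajectories from $K$. Then take $T_0=T$ and also require $\eta_l\log|I_l|\le\gamma$ in (7). Summing (8) bounds the closed-loop cost by $J_0\le J(x_0,0)\le\bar V(x_0)$. ∎

## 5 Future Directions

We have not determined whether Theorem 1(a) can always be achieved without artificial states, or whether (CS) remains necessary for schemes that run at one fixed replanning interval. Both of our designs use a terminal cost, and the corresponding characterizations with $V=0$ remain open. Finally, the number of functions in (7) may grow exponentially with the dimension, and it would be useful to identify classes of systems for which few suffice.

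## A Appendix

**Proof of Lemma 1.** The Hamiltonian vector field vanishes at $(0,0)$, and $|p(T)|\le C|x(T)|$. Applying Grönwall's inequality backward to (1) bounds $\sup(|x|+|p|)$, and hence $\|u\|$, by $C(|x(T)|+\|\nabla J\|)$. This gives part 1. Part 2 follows from (1), since the Hamiltonian flow conserves $H$.

For part 3, write $\nu=\nu(x(T),p(T))=O(|x(T)|)$. The appended segment contributes the integral of $\ell(x,\nu)+\nabla V(x)\cdot F(x,\nu)$ over a time $\delta$. This integrand starts at $H(x(T),p(T))$ and has time derivative $O(|x(T)|^2)$. Part 4 follows from $|\frac d{dt}Q(x)|\le C|x|(|x|+|u|)$, (2) and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** Condition (S) follows from (2). For small $x_0$ we have $J_0\le J(x_0,0)\le C|x_0|^2$. With $\delta$ fixed, the closed loop therefore satisfies $|x(t)|\le Ce^{-\lambda t/2}|x_0|$ and $\|u\|_{L^2(0,\infty)}\le C|x_0|$.

Choose $S$ with $Ce^{-\lambda S/2}\le\frac14$. Under the same input, the linearized system differs from $x(S)$ by $O(|x_0|^2)$. By linearity, the norm of every state of the linearization can be halved in time $S$. Its uncontrollable modes are therefore stable, which is (L). ∎

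**Proof of Lemma 3.** Let $\epsilon,\delta_0$ be the parameters at level $c$, and let $\theta>0$ be small. The constants in $O(\cdot)$ may depend on $a,c_1,\tau$, but not on $\theta$, $\kappa$ or the solution. Write $\hat u(t)=\nu(y,p_0)$ and
$$\sigma(t)=p_0\cdot F(y,\hat u)=H(y,p_0)-\ell(y,\hat u).$$
Both functions are continuous and $O(1)$, and $\dot{\mathcal J}=\sigma-\kappa\|\nabla J\|^2$.

*Step 1: good times.* Call $t\in[t_0,t_1]$ good if $\|\nabla J(y(t),U(t))\|\le\theta$. The other times have measure $O(1/(\kappa\theta^2))$, and we choose $\kappa$ to make this at most $\theta$.

If $t_1-t_0\le\theta$, then $\mathcal J(t_1)\le\mathcal J(t_0)+O(\theta)$ and the claim follows. Otherwise let $t^*$ be the good time nearest to $t$, taking the earlier one in a tie. Then $|t^*-t|\le\theta$, and $t\mapsto t^*$ is nondecreasing.

*Step 2: candidate plans.* Divide $[t_0,t_1]$ by points $s_j=t_0+j\delta$, $0\le j\le N$, with $\delta\le\min\{\delta_0,T/2,\theta^2\}$. Put $\hat u_j=\hat u(s_j^*)$ and $\sigma_j=\sigma(s_j^*)$. Start the plant at $y(t_0)$, apply $\hat u_j$ on $[s_j,s_{j+1})$, and let $x_j$ be its state at $s_j$.

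A monotone map has countably many discontinuities. So as $N\to\infty$ the step functions with values $\hat u_j$ and $\sigma_j$ converge in $L^1$ to $\hat u(t^*)$ and $\sigma(t^*)$. These limits differ from $\hat u(t)$ and $\sigma(t)$ only on a set of measure at most $\theta$. Using $\dot{\mathcal J}\le\sigma$, we obtain for large $N$ and all $i\le j$
$$|x_j-y(s_j^*)|=O(\theta),\qquad \delta\sum_{l=i}^{j-1}\sigma_l\ge\mathcal J(s_j^*)-\mathcal J(s_i^*)-O(\theta). \tag{9}$$

Let $v_j$ be $U(s_j^*)$ with its values on $[0,\delta]$ replaced by $\hat u_j$. The curve $U([t_0,t_1])$ is compact in $L^2$, so $\|v_j-U(s_j^*)\|\le\theta$ for large $N$. Thus
$$d_j:=J(x_j,v_j)=\mathcal J(s_j^*)+O(\theta),\qquad \|\nabla J(x_j,v_j)\|=O(\theta).$$
These plans are nearly stationary, but they may violate descent. We repair this by giving them a reserve of excess cost.

*Step 3: storing cost.* Let $\psi$ be a narrow pulse supported in $[T/2,T]$, with $\|\psi\|=1$ and $\|\psi\|_1\le\theta$. For $r\in[0,1]$, adding $r\psi$ to $v_j$ changes the state and costate by $O(\theta)$. Therefore
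$$\|\nabla J(x_j,v_j+r\psi)\|\le\beta r+O(\theta),\qquad \tfrac d{dr}J(x_j,v_j+r\psi)\ge\alpha r-O(\theta).$$
Put $r_0=\min\{1,\epsilon\sqrt a/(4\beta)\}$ and $\mu=\min\{a/2,\alpha r_0^2/4\}$. For small $\theta$, every cost in $[d_j,d_j+\mu]$ is attained by some $r\in[0,r_0]$. The corresponding plan passes the first-order test, because $d_j\ge a/2$.

Each such plan leads to $x_{j+1}$ at time $\delta$. Its state and costate are $O(\theta)$-close to those of $(y(s_j^*),U(s_j^*))$. By parts 2–4 of Lemma 1, if its cost is $J_j$, then the cost $b_{j+1}$ of its warm start satisfies
$$b_{j+1}\ge J_j+\delta(\sigma_j-O(\theta)). \tag{10}$$

*Step 4: an execution.* Choose these plans successively, with costs
$$J_0=d_0+\mu,\qquad J_{j+1}=\min\{b_{j+1},\,d_{j+1}+\mu\}.$$
This is possible provided $b_{j+1}\ge d_{j+1}$. To check it, let $i\le j$ be the last index with $J_i=d_i+\mu$. Summing (10) from $i$ to $j$ and using (9) gives $b_{j+1}\ge d_{j+1}+\mu-O(\theta)$. Since $\mu$ does not depend on $\theta$, this suffices when $\theta$ is small.

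We have built a first-order execution. Since $\dot{\mathcal J}\le O(1)$, for small $\theta$ it satisfies
$$J_0\le\mathcal J(t_0)+\mu+O(\theta)\le\mathcal J(t_0)+a\le c,\qquad J_N\ge d_N\ge\mathcal J(t_1)-a .$$
The claim now follows from Definition 3. ∎

Only the lower bound (10) on the warm-start cost was used. Since $\nu$ is the minimizer defining $H$, that bound also holds for the warm start of [1], which always appends zero.

**Proof of Lemma 4.** Absorb into $f$ a smooth, compactly supported feedback that equals a stabilizing linear feedback near the origin. This preserves Assumption 1 and (CS), so we may assume that $Df(0)$ is Hurwitz. Choose $P\succ0$ and put $E_r=\{x^\top Px\le r\}$, so that $E_4\subset X$ and $x^\top Px$ decays exponentially along $f$ on $E_4$.

*Step 1: smooth families of inputs.* For each compact $K$ we construct $S>0$ and a smooth, compactly supported map $a:\mathbb R^n\times(0,S)\to\mathbb R^m$. It will vanish on $E_2\times(0,S)$, and $a(\xi,\cdot)$ will steer each $\xi\in K$ into $\operatorname{int}E_1$.

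Apply (CS) on a compact neighborhood of $K\cup E_4$, with target $\operatorname{int}E_1$. For $\xi$ near $0$, all inputs $ru_\xi$ with $r\in[0,1]$ reach this target. After a cutoff, we may thus assume that $u_\xi=0$ on a ball around the origin. Let the free flow carry $E_3$ into that ball in time $S'$.

Take a continuous $\omega:X\to[0,S']$ equal to $S'$ on $E_3$ and to $0$ outside $E_4$. From $\xi$, apply zero for time $\omega(\xi)$, then the input assigned to the point reached, and then zero until a common final time. This family is continuous in $L^2$, vanishes on $E_3$, and ends in $\operatorname{int}E_1$. Cutting it off and mollifying in $(\xi,t)$ gives $a$.

*Step 2: a sample and a clock.* We construct smooth functions $A(y,s)$ and $B(s)\ge0$, zero for $s\le0$, such that along every solution of
$$\dot x=F(x,A(y,s)),\qquad \dot y=B(s)(x-y),\qquad\dot s=1 \tag{11}$$
the pair $(x,y)$ reaches $E_2\times E_2$.

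Exhaust $X\times\mathbb R^n\times\mathbb R$ by increasing compact sets $Z_j\subset\{s\le j\}$. Put $s_0=0$, and suppose $A$ and $B$ are defined for $s\le s_j$, where $s_j\ge j$. Set $A=0$ on $[s_j,s_j+1]$. At $s=s_j+1$, solutions from $Z_j$ have $x$ in a compact set that does not depend on the values of $B$ on this interval. Take $a_j,S_j$ from Step 1 for that set. Put $s_{j+1}=s_j+1+S_j$, and on $[s_j,s_{j+1}]$ define
$$A(y,s)=a_j(y,s-s_j-1),\qquad B(s)=M_j\,b(s-s_j),$$
where $b\geq0$ is smooth and positive exactly on $(0,1)$.

As $M_j\to\infty$, the difference $y-x$ at $s=s_j+1$ tends to zero, uniformly over solutions from $Z_j$. After that, $y$ is constant until $s_{j+1}$. Choose $M_j\ge1$ so large that these solutions have $x\in E_1$ at $s_{j+1}$, and have $y\in E_2$ at $s_j+1$ whenever $x\in E_1$ there. Every solution from $Z_j\subset Z_{j+1}$ then lies in $E_1\times E_2$ at $s=s_{j+1}+1$. Note also that $\int B\,ds=\infty$.

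*Step 3: stopping the clock.* Let $\chi(x,y)\in[0,1]$ be smooth, equal to one near the origin, and supported in the interior of $E_2\times E_2$. Replace the last two equations of (11) by
$$\dot y=(1-\chi)B(s)(x-y)-\chi y,\qquad \dot s=1-\chi-\chi s .$$
Solutions follow (11) until they reach $E_2\times E_2$, so they all reach it. This set is forward invariant, because there $A=0$ and $y$ is pulled toward points of the convex set $E_2$. Hence $x\to0$.

With $\varrho=(1-\chi)B+\chi$ we have $\frac d{dt}|y|\le-\varrho(|y|-|x|)$, so $y\to0$ provided $\int\varrho\,dt=\infty$. This is clear if $\int\chi\,dt=\infty$. Otherwise the equation $\frac d{dt}(s+1)=1-\chi\cdot(s+1)$ gives $s\to\infty$. Once $s\ge0$ we have $\varrho\ge B(s)\dot s$, so the integral again diverges.

Eventually $\chi=1$, and then $s\to0$. Near the origin the closed loop is $\dot x=f(x)$, $\dot y=-y$, $\dot s=-s$, whose linearization is Hurwitz. ∎

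**Proof of Lemma 5.** Condition (L) follows from the Hautus test. For (CS), note that the endpoint is Lipschitz in the $L^1$ norm of the input. Let $\mathcal M$ be a time cutoff followed by a mollification. It is a bounded linear map from $L^1$ to $C^1$, and its values vanish at $0$ and $S$. It can be chosen to approximate the compact family $\{u_\xi\}$ uniformly in $L^1$.

From the extended state $(\xi,\upsilon)$, follow $u=\mathcal Mu_\xi+\upsilon\omega$, where $\omega$ is smooth, $\omega(0)=1$, $\omega(S)=0$ and $\|\omega\|_1$ is small. The inputs $v=\dot u$ verify (CS). ∎

**Proof of Lemma 6.** By (L) there are a gain $G$, a positive definite quadratic form $q$ and $r>0$ such that
$$\ell(x,Gx)+\nabla q\cdot F(x,Gx)\le-|x|^2\qquad\text{on }E=\{q\le r\}\subset X. \tag{12}$$
Fix $b\in(0,r)$. By (S) and continuous dependence, $X$ has a locally finite cover by compact sets $K_j$, each of which is steered into $\{q<b\}$ by a single smooth input $u_j$ on $[0,S_j]$. Let $y_{j,\xi}(s)$ be the trajectory from $\xi\in K_j$. Choose $b_j\ge b$ with $b_j\to\infty$, put $\mu_j=b/S_j$, and define
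$$h_{j,\xi}(s)=b_j+\int_s^{S_j}\big(\ell(y_{j,\xi},u_j)+\mu_j\big)\,dt .$$
Choose a smooth proper $\Phi\ge0$ with $\Phi(\xi)>h_{j,\xi}(0)+b$ for all $j$ and all $\xi\in K_j$.

*Step 1: the functions.* Choose $r_j>0$ so that the closed $r_j$-balls around the points $y_{j,\xi}(s)$ lie in a compact set $D_j\subset X$, and $Q$ varies by at most $\mu_j/2$ on each ball. Let $L_j$ be a common Lipschitz constant of the maps $F(\cdot,u_j(s))$ on $D_j$. Put $D_0=E$. For $j\ge0$, let $\chi_j:X\to[0,1]$ be smooth, zero near $D_j$, and one outside a compact set.

Define $V_0=\rho(q)+\chi_0\Phi$, where $\rho$ is smooth, $\rho(t)=t$ for $t\le b$, and $\rho'\ge1$. Take $\rho(r)$ so large that $V_0\ge\Phi$ outside $E$. By (12), $H(x,\nabla V_0)\le-|x|^2$ on $E$. Next define
$$V_{j,\xi,s}(x)=h_{j,\xi}(s)+A_je^{-2L_js}|x-y_{j,\xi}(s)|^2+\chi_j(x)\Phi(x).$$
For large $A_j$,
$$V_{j,\xi,s}(x)\ge\Phi(x)\ \text{ if }|x-y_{j,\xi}(s)|\ge r_j,\qquad V_{j,\xi,S_j}>V_0\ \text{ on }D_j. \tag{13}$$
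The second inequality holds because $V_0$ is Lipschitz on $D_j$ and $\max_\xi V_0(y_{j,\xi}(S_j))<b$.

For each $j$, keep finitely many $\xi$, enough that every $x\in K_j$ satisfies $V_{j,\xi,0}(x)\le h_{j,x}(0)+b$ for one of them. Keep only the times $s$ in a uniform grid on $[0,S_j]$ of spacing $\Delta_j$. Enumerate the retained functions as $V_1,V_2,\dots$. Properties 1 and 2 hold, and $W<\Phi$ everywhere.

*Step 2: active functions.* If $V_0$ is active at $x$, then $x\in E$ and property 3 holds. Suppose $V_{j,\xi,s}$ is active at $x$. By (13), $|x-y_{j,\xi}(s)|<r_j$ and $s<S_j$. Comparison with the next grid point gives $\partial_sV_{j,\xi,s}(x)\ge-C_j\Delta_j$, with $C_j$ independent of $\Delta_j$. By the choice of $L_j$,
$$\partial_sV_{j,\xi,s}+\nabla V_{j,\xi,s}\cdot F(x,u_j(s))\le h_{j,\xi}'(s)\le-\ell(x,u_j(s))-\mu_j/2 .$$
Hence $H(x,\nabla V_{j,\xi,s})\le-\mu_j/2+C_j\Delta_j$, which is negative for small $\Delta_j$.

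*Step 3: the bound on $K$.* By (12), $V_\infty\le q$ on $E$. Together with continuous dependence, this makes $V_\infty$ upper semicontinuous. So we may take $b$ with $V_\infty+4b<\bar V$ on $K$. Include in the cover finitely many sets $K_j\subset K$ that cover $K$, whose inputs cost less than $\bar V-3b$, and give them $b_j=b$. On these sets $W(x)\le h_{j,x}(0)+b<\bar V(x)$. ∎

**Proof of Lemma 7.** Only finitely many indices $l$ and $i\in I_l$ are relevant on $D$. Let $\eta$ be the largest relevant $\eta_l$. All constants below are independent of the $\eta_l$, of $T\ge T_0$ and of the plan.

At the point $x(T)$, let $\pi^l_i\propto e^{-V_i/\eta_l}$ be probability weights on $I_l$, with variance $\operatorname{Var}_l$, and put $\pi_i=\sum_l\theta_l\pi_i^l$. Differentiate (7), using $\sum_l\nabla\theta_l=0$ and $W_l-W=O(\eta)$. This gives
$$\nabla V=\sum_i\pi_i\nabla V_i+O(\eta),\qquad \zeta^\top\nabla^2V\zeta\le C|\zeta|^2-\frac1\eta\sum_l\theta_l\operatorname{Var}_l(\zeta\cdot\nabla V_i). \tag{14}$$

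*Step 1: the test bounds the variance.* By (14), $p(T)$ is bounded. The errors in (1) integrate to $O(\sqrt h)$ over a time $h$. So there is $h_0\in(0,T_0]$ such that on $[T-h_0,T]$ the pair $(x,p)$ stays in a fixed compact set and the $L^2$ norm of $u$ is bounded.

For $h\le h_0$ and a unit vector $\omega\in\mathbb R^m$, take $v=h^{-1}\omega\mathbf 1_{[T-h,T]}$. Its linearized response $\zeta$ vanishes before $T-h$, is bounded, and satisfies $\zeta(T)=g(x(T))\omega+O(\sqrt h)$. The second variation is
$$D^2J[v,v]=\int_{T-h}^T\Big(v^\top\nabla^2R\,v+2p\cdot(Dg\,\zeta)v+\zeta^\top\nabla_x^2(Q+p\cdot F)\zeta\Big)dt+\zeta(T)^\top\nabla^2V\,\zeta(T).$$
The integral is at most $C/h$, while $D^2J[v,v]\ge-1/h$. By (14),
$$\sum_l\theta_l\operatorname{Var}_l(\omega\cdot g^\top\nabla V_i)\le2\sum_l\theta_l\operatorname{Var}_l(\zeta(T)\cdot\nabla V_i)+Ch\le C(\eta/h+h).$$
Take $h=\sqrt\eta$, which is allowed if $\eta_D\le h_0^2$.

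Let $i_*$ be active at $x(T)$. Then $\pi^l_{i_*}\ge1/|I_l|$ whenever $\theta_l>0$. So for any numbers $a_i$,
$$\sum_i\pi_i^l(a_i-a_{i_*})^2\le(1+|I_l|)\operatorname{Var}_l(a_i).$$
Summing over an orthonormal basis of vectors $\omega$ yields
$$\sum_i\pi_i\,|g^\top(\nabla V_i-\nabla V_{i_*})|^2\le C\sqrt\eta. \tag{15}$$

*Step 2: one input serves all the weights.* Write $x=x(T)$ and $u_*=\nu(x,\nabla V_{i_*})$. Since $\nu$ is Lipschitz in $g^\top p$,
$$\ell(x,u_*)+\nabla V_i\cdot F(x,u_*)\le H(x,\nabla V_i)+C|g^\top(\nabla V_i-\nabla V_{i_*})| .$$
Average with the weights $\pi_i$, and use (14) and (15). We get
$$H(x,\nabla V)\le\sum_i\pi_iH(x,\nabla V_i)+O(\eta^{1/4}).$$
By Lemma 6 and compactness, there is $\mu>0$ such that, on $D$, $V_i\le W+\mu$ implies $H(x,\nabla V_i)\le-\mu$. Every other index has weight at most $e^{-\mu/\eta}$. Hence $H(x,\nabla V)\le-\mu/2$ once $\eta_D$ is small. ∎
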